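\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newenvironment{proof}{\par\noindent\textit{Proof:}\ }{\hfill$\blacksquare$\par}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{An Exact Local Stability Criterion for Irreducible Multi-Agent Loops with Held Estimates under Intermittent Loss of Communication Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when a multi-agent controller tolerates arbitrarily long losses of the communication paths on which its task depends. Each estimate is held at the most recent value received. The agents are heterogeneous and continuously differentiable, the target is an equilibrium, and each agent is locally exponentially stable when its estimates are frozen. We associate with the linearization a loop gain $\rho(s)$, $s\in[0,1]$, measured in norms that interpolate between peak value and total variation. Suppose that the linearization is irreducible, which for scalar outputs means that the nonzero couplings form a strongly connected graph. Then the target is locally exponentially stable in the number of communication rounds, uniformly over all loss patterns, if and only if $\rho(s)<1$ for some $s$. For linear loops, the classical invariant-box condition is the endpoint $\rho(0)<1$. It holds exactly when the gain from disturbances and estimation errors is bounded independently of the number $k$ of agents that store each estimate. For a stable irreducible linear loop whose task graph is a cycle, this gain is $k^{s_*+o(1)}$, where $s_*=\inf\{s:\rho(s)<1\}$. A frequency-domain bound on $\rho(1/2)$ shows that the classical condition can be conservative by an arbitrarily large factor.
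\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ooperative} tasks often couple agents that cannot communicate directly. Zaccherini, Liu, and Dimarogonas \cite{ZLD25,ZLD26} supply the missing states through $k$-hop prescribed performance observers, and they close the loop with an input-to-state stability (ISS) argument. Their result for directed switching graphs \cite{ZLD26} needs a directed path for every task edge at every time. They leave open the conditions for convergence when these paths are lost intermittently. During an outage no observer can follow an unknown input, so the estimation error is no longer a small external signal. Convergence then depends on the controller as well as on the observer.

Earlier work on unreliable communication falls into three groups. The first bounds the delays and dropouts or describes them statistically \cite{HNX,KR}. The second permits disconnected graphs but treats a particular objective, such as consensus \cite{BCGR,CLH} or the estimation of an autonomous plant \cite{MRBS}. The third, which is closest to this paper, permits general couplings and unbounded delays. It includes the nested-box theorem for asynchronous iterations \cite{Ber} and ISS small-gain theorems with time-varying delays \cite{PMTL}. These results require the loop to contract \emph{peak values}. That requirement is necessary for linear iterations with scalar components \cite{CM} and for robustness against general time-varying perturbations \cite{KP}. For constant delays, a weaker frequency-domain condition is exact \cite{CL}.

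Intermittent loss lies between these cases. Delays are unbounded and vary abruptly, but an agent that keeps only its freshest sample, as in \cite{MRBS}, sees the data in their original order. The network can stretch, compress, or delete the oscillations of a signal, but it cannot create new ones. A loop that gains amplitude only by consuming oscillations may therefore run out of them. We show that this exchange between amplitude and number of oscillations decides stability. For held estimates, an equilibrium target, and individually stable agents, the contributions are the following.
\begin{itemize}
\item We prove a necessary and sufficient condition for uniform local exponential stability of nonlinear heterogeneous agents under all loss patterns (Theorem~\ref{thm:main}). Necessity uses an irreducible linearization. No dwell time and no bound on the outages are imposed.
\item For linear loops, we show that the classical peak condition is necessary and sufficient for an ISS gain that does not depend on the number of relays. For stable irreducible loops, we bound the growth exponent of this gain and find it exactly on cyclic task graphs (Theorem~\ref{thm:gain}).
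\item We give a sufficient test that uses the $H_\infty$ norm of each coupling multiplied by a logarithmic factor (Theorem~\ref{thm:freq}). It yields two-agent loops that converge under every recurrent loss pattern and have no max-separable Lyapunov function (Proposition~\ref{prop:ex}). Thus the converse of the nested-box theorem fails for dynamic agents with ordered updates.
\end{itemize}
Several tools are borrowed. The dyadic approximation by step functions comes from the theory of $p$-variation \cite{BP,KT}, and Theorem~\ref{thm:freq} is modeled on the embeddings between $2$-variation and Besov spaces \cite{Pee}. The use of irreducibility to join matrix products is standard for joint spectral radii \cite{Jun}, as is the construction of invariant sets from reachable sets \cite{KG}.

Section~\ref{sec:pre} sets up the problem, and Section~\ref{sec:gain} introduces the gain $\rho(s)$. Sections~\ref{sec:main} and~\ref{sec:iss} treat stability and estimation errors. Section~\ref{sec:case} contains the frequency-domain test and the example. The lemmas are proved in the Appendix.

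\section{Preliminaries and Problem Setting}\label{sec:pre}
\textbf{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and the induced matrix norm, $*$ for convolution, $\one_I$ for the indicator of $I$, and $\ln^+=\max\{\ln,0\}$. A \emph{signal} is a bounded Borel function $y$ on $\mathbb R$ that vanishes for $t<0$. We put $y(\pm\infty):=0$ and $\norm{y}_\infty:=\sup_t\norm{y(t)}$. The letter $c$ denotes positive constants that may change from line to line and never depend on the loss pattern.

\subsection{Multi-agent system and task graph}
Let $\mathcal G_{\mathcal T}=(\mathcal V,\E)$ be a directed task graph on $N\ge2$ agents. An edge $e=(j,i)$, $j\ne i$, means that the controller of agent $i$ uses an estimate $\hat y_e$ of the output $y_j$. With its controller in place, agent $i$ obeys
\begin{equation}\label{eq:mas}
\dot x_i=F_i\big(x_i,[\hat y_e]_{e=(j,i)\in\E}\big)+w_i(t),\qquad y_i=C_ix_i .
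\end{equation}
The matrix $C_i$ has full row rank and selects the quantities that other agents need. The disturbance $w_i$ is measurable and bounded. Coordinates are chosen so that the task is fulfilled at $x=0$.

\begin{assumption}\label{as:1}
Each $F_i$ is continuously differentiable, $F_i(0,0)=0$, and $A_i:=\partial_{x_i}F_i(0,0)$ is Hurwitz.
\end{assumption}

Assumption~\ref{as:1} is in force throughout. Let $x$ and $y=Cx$ be the stacked state and output, and let $A:=\mathrm{diag}(A_i)$. For $e=(j,i)$, let $B_e$ be the block matrix whose only nonzero block is $B_{ij}:=\partial_{\hat y_e}F_i(0,0)$, in position $(i,j)$. For $t\ge0$, the impulse response of edge $e$ and its $(i,j)$ block are
\[
H_e(t):=Ce^{At}B_e,\qquad H_{ij}(t):=C_ie^{A_it}B_{ij}.
\]
The next assumption is used only for lower bounds.

\begin{assumption}[Irreducibility]\label{as:2}
The matrices $H_e(t)$, $e\in\E$, $t\ge0$, have no common invariant subspace other than $\{0\}$ and the whole output space.
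\end{assumption}

It holds if $\mathcal G_{\mathcal T}$ is strongly connected and, on each edge, the matrices $H_{ij}(t)$ span all matrices of their size. Indeed, one nonzero block of a vector then generates every block. For scalar outputs the spanning condition is just $H_{ij}\not\equiv0$.

\subsection{Intermittent loss of communication paths}
Let $\theta_e(t)$ be the time stamp of the freshest sample of $y_j$ that agent $i$ has received by time $t$. We set $\theta_e(t)=-\infty$ if there is none, and also for $t<0$. The estimate is
\begin{equation}\label{eq:est}
\hat y_e(t)=y_j(\theta_e(t))+\xi_e\one_{\{\theta_e(t)=-\infty\}}+\eta_e(t),\qquad t\ge0,
\end{equation}
where $\xi_e$ is the initial guess and $\eta_e$ is the observer error. While a path exists and a prescribed performance observer runs over it, $\theta_e(t)=t$ and $\eta_e$ lies in its funnel. While no new data arrive, $\theta_e$ is constant.

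\begin{definition}
A \emph{loss pattern} is a family $\theta=(\theta_e)_{e\in\E}$ of nondecreasing maps with $\theta_e(t)\in\{-\infty\}\cup[0,t]$. The set of all patterns is $\Theta$. A pattern is \emph{recurrent} if $\theta_e(t)\to\infty$ for all $e$. It belongs to $\Theta_k$ if $\theta_e([t,\infty))\cap[0,t)$ has at most $k$ elements for all $e$ and $t$.
\end{definition}

\begin{remark}\label{rem:net}
The class $\Theta$ covers all directed switching graphs and all link latencies. Suppose that transmissions are instantaneous and that, for each $j$, at most $k$ other agents keep their freshest sample of $y_j$. Then the pattern lies in $\Theta_k$, because every old sample still to be used must be stored somewhere. A $k$-hop path is the basic example. Conversely, a step pattern in $\Theta_k$ is produced by giving each task edge its own path with $k+1$ relays and operating that path as a queue. Our lower bounds use only step patterns on finite horizons. They concern the worst network, and a particular network may generate fewer patterns.
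\end{remark}

\subsection{Problem formulation}
Since outages can be arbitrarily long, progress is measured in communication rounds. Let $t_0:=0$ and
\begin{equation}\label{eq:round}
t_{n+1}:=1+\inf\{t\ge t_n:\theta_e(t)\ge t_n\ \text{for all } e\},
\end{equation}
with $\inf\emptyset=\infty$. Put $R(t):=\max\{n:t_n\le t\}$. Then $R(t)\to\infty$ for every recurrent pattern, and $R(t)$ grows linearly if the ages $t-\theta_e(t)$ are eventually bounded.

\begin{definition}
The loop \eqref{eq:mas}--\eqref{eq:est} is \emph{uniformly exponentially stable} (UES) over a class of patterns if there are $c,r_0>0$ and $\mu\in(0,1)$ such that, for $w=0$, $\eta=0$, every pattern in the class, and $\norm{(x(0),\xi)}\le r_0$,
\begin{equation}\label{eq:ues}
\norm{x(t)}\le c\,\mu^{R(t)}\norm{(x(0),\xi)},\qquad t\ge0 .
\end{equation}
\end{definition}
For linear loops this local property is automatically global.

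\begin{problem}
Characterize the loops that are UES over $\Theta$, and determine how the effect of the estimation errors depends on $k$.
\end{problem}

The linearization of \eqref{eq:mas}--\eqref{eq:est} is
\begin{equation}\label{eq:lin}
\dot x(t)=Ax(t)+\sum_{e\in\E}B_e\,y(\theta_e(t))+d(t),\qquad y=Cx,
\end{equation}
where $d$ collects the terms due to $w$, $\xi$, and $\eta$.

\section{Oscillation Gains}\label{sec:gain}
\subsection{Definition}
For a signal $y$, an integer $m\ge1$, and $s\in[0,1]$, define
\begin{align*}
\Var_m(y)&:=\sup\sum_{l=1}^m\norm{y(\tau_l')-y(\tau_l)},\\
\norm{y}_s&:=\sup_{m\ge1}m^{s-1}\Var_m(y),
\end{align*}
where the first supremum is over $\tau_1\le\tau_1'\le\tau_2\le\dots\le\tau_m'$. A signal with $m$ oscillations of height $a$ has norm of order $am^s$. The norm $\norm{\cdot}_0$ is equivalent to the peak value, $\norm{\cdot}_1$ is the total variation, and in between $\norm{\cdot}_s$ is the weak $p$-variation with $p=1/s$. For every interval $I$,
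\begin{equation}\label{eq:basic}
\begin{aligned}
\norm{y}_\infty&\le\norm{y}_s\le\norm y_1, &\norm{y\one_I}_s&\le3\norm{y}_s,\\
\norm{y\circ\theta_e}_s&\le\norm{y}_s, &\norm{H*y}_s&\le\norm{H}_{L^1}\norm{y}_s .
\end{aligned}
\end{equation}
The cutoff bound holds because at most two increments have exactly one endpoint in $I$. The bound on $y\circ\theta_e$ uses the order of the samples.

One passage of a signal through the network and the agents is the causal linear operator
\begin{equation}\label{eq:T}
T_\theta y:=\sum_{e\in\E}H_e*(y\circ\theta_e).
\end{equation}
Its output is continuous. Its gain in each of the above norms is at most $K:=\sum_e\norm{H_e}_{L^1}$. Let $\mathcal P_n$ be the set of products of $n$ such operators, with a separate pattern in each factor. The \emph{oscillation gain} is the joint spectral radius
\begin{equation}
\rho(s):=\lim_{n\to\infty}\sup_{P\in\mathcal P_n}\norm{P}_s^{1/n},\qquad \rho_*:=\inf_{s\in[0,1]}\rho(s).
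\end{equation}
The limit exists by submultiplicativity.

An \emph{$m$-pulse train} is a signal $u=\sum_{l=1}^m v_l\one_{I_l}$ with $\norm{v_l}\le1$ and disjoint intervals $I_l\subset[0,\infty)$, listed from left to right. Since $\Var_{m'}(u)\le2\min\{m,m'\}$, it satisfies $\norm u_s\le2m^s$. Such signals are enough to determine $\rho$.

\begin{lemma}\label{lem:pulse}
Let
\[
g_n(s):=\sup\frac{\Var_{m'}(Pu)}{m^s(m')^{1-s}},
\]
where the supremum is over $P\in\mathcal P_n$, $m,m'\ge1$, and $m$-pulse trains $u$. Then $\rho(s)=\limsup_n g_n(s)^{1/n}$. In particular, $\rho$ is log-convex.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pulse}.
\end{proof}

\begin{remark}\label{rem:scalar}
Let the outputs be scalar, and let $\bar\rho$ be the spectral radius of the matrix $[\norm{H_{ij}}_{L^1}]$. Applying \eqref{eq:basic} on each edge gives $\rho(s)\le\bar\rho$. If no $H_{ij}$ changes sign, as for first-order agents, then equality holds for all $s$, in agreement with \cite{CM}. To see this, multiply a nonnegative unit eigenvector for $\bar\rho$ by a square wave with $2n+2$ half-periods, and delay the edges with $H_{ij}\le0$ by one half-period. As the period tends to infinity, $n$ passages multiply the values at the midpoints of the last $n+2$ half-periods by $\bar\rho^{\,n}$. Hence $g_n(s)\ge\bar\rho^{\,n}$.
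\end{remark}

\subsection{Decay over communication rounds}
For a given pattern and $\nu\in(0,1)$, define
\[
\norm y_{s,\nu}:=\sup_{n\ge0}\nu^{-n}\norm{y\one_{[t_n,\infty)}}_s .
\]
Then $\norm{y(t)}\le\nu^{R(t)}\norm y_{s,\nu}$.

\begin{lemma}\label{lem:decay}
If $\rho(s)<1$, there are $\nu\in(0,1)$ and $c$ such that, for every pattern, $\norm{y\circ\theta_e}_{s,\nu}\le c\norm y_{s,\nu}$ for all signals $y$, and the solution of \eqref{eq:lin} satisfies
\[
\norm x_{s,\nu}\le c\,(\norm{x(0)}+\norm d_{s,\nu}).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:decay}.
\end{proof}

\subsection{Loss patterns that amplify oscillations}
Lemma~\ref{lem:pulse} provides special inputs that are amplified. To destabilize the loop, the network must build these inputs out of whatever the agents have produced so far. The next two lemmas show that this costs only a constant factor.

A \emph{schedule} is a family of nondecreasing step functions $\vartheta_e:[0,\infty)\to[0,\infty)\cup\{\pm\infty\}$ that have finitely many steps and are eventually $+\infty$. It need not satisfy $\vartheta_e(t)\le t$, because it describes the replay of recorded data. Define $T_\vartheta$ by \eqref{eq:T}. A \emph{replay} of length $q$ and size $b$ is a product of $q$ such operators in which each $\vartheta_e$ takes at most $b$ finite values.

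A signal has \emph{type} $(m,a)$ if there are times $0\le\tau_1\le\tau_1'\le\dots\le\tau_m'$ with $\norm{y(\tau_l')-y(\tau_l)}\ge a$ for every $l$. For continuous signals,
\begin{equation}\label{eq:split}
\Var_m(y)>ma\ \Longrightarrow\ y\text{ has type }(m,a/2).
\end{equation}
Indeed, an increment of norm $\Delta_l$ splits into $\lfloor2\Delta_l/a\rfloor$ increments of norm at least $a/2$, and these numbers sum to at least $2m-m$.

\begin{lemma}\label{lem:conv}
Let Assumption~\ref{as:2} hold and fix $\lambda>0$. There is $\kappa>0$ with the following property. Suppose that $P\in\mathcal P_n$, an $m$-pulse train $u$, an integer $m'$, and $a>0$ satisfy
\begin{equation}\label{eq:wit}
\Var_{m'}(Pu)>m'a\lambda^n .
\end{equation}
Then there is $b$ such that, for every integer $r\ge1$ and every signal $y$ of type $(rm,1)$, some replay $Q$ of length $q\ge1$ and size $br$ makes $\lambda^{-q}Qy$ a signal of type $(rm',\kappa a)$.
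\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{lemma}\label{lem:real}
Let $y^0$ be the output of $\dot x=Ax+d$ from $x(0)$, where $d$ is bounded and compactly supported. Let $Q$ be a replay of length $q$ and size $b$. For large $L$ there are step patterns in $\Theta_{2b+4}$, with $R(qL)\ge q-1$, for which the output of \eqref{eq:lin} satisfies $y(qL+t)\to(Qy^0)(t)$ as $L\to\infty$, for every $t\ge0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

\section{Convergence under Intermittent Loss}\label{sec:main}
\begin{theorem}\label{thm:main}
Consider \eqref{eq:mas}--\eqref{eq:est} under Assumption~\ref{as:1}.
\begin{enumerate}
\item[(i)] If $\rho(s)<1$ for some $s\in[0,1]$, the loop is UES over $\Theta$.
\item[(ii)] Let Assumption~\ref{as:2} hold and let $0<\lambda<\rho_*$. Then there is a finite $k$ such that no estimate \eqref{eq:ues} with $\mu\le\lambda$ holds over $\Theta_k$.
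\end{enumerate}
Hence, under Assumptions~\ref{as:1}--\ref{as:2}, the loop is UES over $\Theta$ if and only if $\rho_*<1$. If $\rho_*>1$, it already fails to be UES over $\Theta_k$ for some finite $k$.
\end{theorem}

\begin{proof}
(i) Write the right-hand side of \eqref{eq:mas} as its linear part plus a remainder $\phi(x,\hat y)$ with $\phi(0,0)=0$. Given $\varepsilon>0$, choose a ball about the origin on which $\phi$ is $\varepsilon$-Lipschitz. On this ball $\phi$ multiplies the norm of every increment by at most $\varepsilon$, and $\phi(z)\one_I=\phi(z\one_I)$. Therefore $\norm{\phi(z)}_{s,\nu}\le\varepsilon\norm z_{s,\nu}$ for signals $z$ with values in the ball.

Suppose that $(x,\hat y)$ stays in the ball on $[0,T)$, and put $X:=\norm{x\one_{[0,T)}}_{s,\nu}$, with $\nu$ from Lemma~\ref{lem:decay}. This number is finite, since $x$ is Lipschitz on $[0,T)$ and only finitely many rounds begin before $T$. On $[0,T)$, $x$ solves \eqref{eq:lin} with $d$ equal to $\phi(x,\hat y)\one_{[0,T)}$ plus the terms due to $\xi$. The latter are single pulses supported in the first round. Lemma~\ref{lem:decay}, causality, and \eqref{eq:basic} give
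\[
X\le c\norm{(x(0),\xi)}+c\,\varepsilon X ,
\]
where $c$ does not depend on $T$ or on $\varepsilon\le1$. Choose $\varepsilon\le1/(2c)$. Then $X\le2c\norm{(x(0),\xi)}$. For small initial data the solution therefore never reaches the boundary of the ball, and \eqref{eq:ues} holds with $\mu=\nu$.

(ii) For a fixed pattern and horizon, Gr\"onwall's inequality shows that the solution from $\varepsilon x(0)$ with $\xi=0$, divided by $\varepsilon$, tends to the solution of \eqref{eq:lin} with $d=0$ as $\varepsilon\to0$. Thus the linearization inherits \eqref{eq:ues}, and it suffices to treat \eqref{eq:lin}.

Take $\kappa$ from Lemma~\ref{lem:conv}. For every $s\in[0,1]$, the sequence $g_n(s)/\lambda^n$ is unbounded by Lemma~\ref{lem:pulse}. Hence there is an instance of \eqref{eq:wit} for which the affine function
\[
\chi(\sigma):=\ln(\kappa a)+\sigma\ln(m'/m)
\]
is positive at $\sigma=s$. By compactness, finitely many such functions have a positive maximum at every point of $[0,1]$. By the minimax theorem, some convex combination of them is positive on all of $[0,1]$. We may take its coefficients rational and multiply them by a large integer. This gives a list of instances $p=1,\dots,J$, with repetitions, such that
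\[
M:=\prod_p m_p,\qquad M':=\prod_p m_p',\qquad \bar a:=\prod_p\kappa a_p
\]
satisfy $\bar a>4$ and $\bar aM'/M>4$.

Start with any signal of type $(M,1)$. Apply Lemma~\ref{lem:conv} for $p=1,\dots,J$ in turn, with $r=m_1'\cdots m'_{p-1}m_{p+1}\cdots m_J$. The result, divided by $\lambda$ for each factor used, has type $(M',\bar a)$. If $M'\ge M$, it has type $(M,2)$. If $M'<M$, then $\Var_M\ge\bar aM'>4M$, and it has type $(M,2)$ by \eqref{eq:split}. In both cases the number of increments is restored and their size is doubled. The replays have size at most some $\bar b$ that does not depend on the signal.

Choose $x(0)$ with $Cx(0)\ne0$. The signal $y^0(t)=Ce^{At}x(0)$ is continuous and nonconstant on $[0,\infty)$, so it has type $(M,a_0)$ for some $a_0>0$. Repeating the construction $l$ times gives a replay $Q$ of size $\bar b$ and some length $q$ with
\[
\norm{Qy^0}_\infty\ge2^{l-1}a_0\lambda^q .
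\]
Let $k:=2\bar b+4$. If \eqref{eq:ues} held over $\Theta_k$, Lemma~\ref{lem:real} would give $\norm{Qy^0}_\infty\le c\mu^{q-1}\norm{x(0)}$. For $\mu\le\lambda$ this is false when $l$ is large.

Finally, if $\rho_*\ge1$, apply (ii) with $\lambda=\mu$ to exclude each $\mu<1$. If $\rho_*>1$, apply it with $\lambda=1$.
\end{proof}

\section{Effect of the Estimation Errors}\label{sec:iss}
In this section the loop is linear, so that it coincides with \eqref{eq:lin}. Let $\gamma(k)$ be the supremum of $\norm{x(t)}$ over $t\ge0$, $\theta\in\Theta_k$, and inputs whose blocks satisfy $\norm{d_i}_\infty\le1$, with $x(0)=0$. If $\rho_*<1$, $w=0$, and all observer errors lie in funnels of width $\delta$, superposition gives
\[
\norm{x(t)}\le c\mu^{R(t)}\norm{(x(0),\xi)}+c\,\gamma(k)\,\delta .
\]
Thus $\gamma(k)$ determines how narrow the funnels should be for a given task accuracy.

\begin{definition}
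The \emph{box condition} holds if there are compact, convex, symmetric neighborhoods $\Omega_i$ of the origin such that each $\Omega_i$ is forward invariant for
\begin{equation}\label{eq:open}
\dot x_i=A_ix_i+\sum_{e=(j,i)\in\E}B_{ij}z_e+d_i
\end{equation}
under all inputs with $z_e(t)\in C_j\Omega_j$ and $\norm{d_i(t)}\le1$.
\end{definition}
The multiples of $\Omega:=\prod_i\Omega_i$ are nested boxes as in \cite{Ber}. They are the sublevel sets of the max-separable function $\max_iV_i(x_i)$, where $V_i$ is the gauge of $\Omega_i$.

\begin{theorem}\label{thm:gain}
Consider a linear loop under Assumption~\ref{as:1}.
\begin{enumerate}
\item[(i)] The following are equivalent: (a) $\sup_k\gamma(k)<\infty$; (b) the box condition; (c) $\rho(0)<1$.
\item[(ii)] Let Assumption~\ref{as:2} hold and let $\rho_*<1$. Put $s_*:=\inf\{s:\rho(s)<1\}$ and $\ell:=|\E|-\ell_0+1$, where $\ell_0$ is the length of a shortest directed cycle in $\mathcal G_{\mathcal T}$. Then $\gamma(k)$ is finite and
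\[
s_*\le\liminf_{k\to\infty}\frac{\ln\gamma(k)}{\ln k}\le\limsup_{k\to\infty}\frac{\ln\gamma(k)}{\ln k}\le\ell s_* .
\]
Moreover, $s_*>0$ whenever $\rho(0)>1$. If $\mathcal G_{\mathcal T}$ is a directed cycle, then $\gamma(k)=k^{s_*+o(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(c)$\Rightarrow$(a).} The series $\sum_nT_\theta^n$ converges in the peak norm, uniformly in $\theta$. This bounds $y$, and therefore $x$.

\emph{(b)$\Rightarrow$(c).} Let $Z$ be the set of states that \eqref{eq:open} reaches from $0$ with $d=0$ and $z_e\in C_j\Omega_j$. Let $D$ be the set that it reaches with $z=0$ and $\norm{d_i}\le1$. By superposition, $Z+D\subset\Omega$. Since $D\supset\varepsilon\Omega$ for some $\varepsilon\in(0,1)$, comparing support functions gives $Z\subset(1-\varepsilon)\Omega$. Hence every $T_\theta$ maps signals with values in $C\Omega$ to signals with values in $(1-\varepsilon)C\Omega$, and $\rho(0)\le1-\varepsilon$.

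\emph{(a)$\Rightarrow$(b).} Set $\Omega_i^0:=\{0\}$. Let $\Omega_i^{p+1}$ be the closure of the set that \eqref{eq:open} reaches from $0$ with $z_e\in C_j\Omega_j^p$ and $\norm{d_i}\le1$. These sets are compact, convex, symmetric, and increasing in $p$. They are neighborhoods of $0$ for $p\ge1$.

We claim the following for every finite list of points of $\Omega^p:=\prod_i\Omega_i^p$ and every $\varepsilon>0$. Some admissible solution of \eqref{eq:lin} from $0$, under a pattern with finitely many steps, passes within $\varepsilon$ of these points in order. Moreover, up to the last visit it uses no stamp later than the first visit.

For $p=0$, take $x\equiv0$ and $\theta\equiv-\infty$. Now consider a list in $\Omega^{p+1}$. System \eqref{eq:open} can follow it within $\varepsilon/2$ using step inputs $z_e\in C_j\Omega^p_j$, with long intervals of zero input between the visits. Form a list in $\Omega^p$ whose outputs contain the successive values of every $z_e$, and end it with the point $0$. Follow this list within $\varepsilon'$ by the induction hypothesis. Afterwards, let each edge read its recorded values in order. The stamps remain nondecreasing. Since $A$ is Hurwitz, the resulting motion differs from the desired one by at most $c\varepsilon'$. Taking $\varepsilon'$ small proves the claim.

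A pattern with finitely many steps lies in some $\Theta_k$, so (a) implies that $\bigcup_p\Omega^p$ is bounded. Let $\Omega$ be its closure. Every point of $\Omega$ is a limit of states reached from $0$ with inputs from the sets $C_j\Omega_j^p$. Every input with values in $C_j\Omega_j$ is a uniform limit of such inputs. Concatenating the inputs shows that each $\Omega_i$ is invariant.

\emph{Upper bound in (ii).} Fix $s$ with $\rho(s)<1$. For $\mathcal F\subset\E$, let $\gamma_{\mathcal F}$ be the gain over $\Theta_k$ when the other edges are deleted. Deleting $e$ amounts to setting $\theta_e\equiv-\infty$, so it does not increase $\rho(s)$. If $\mathcal F$ is acyclic, the system is a stable cascade and $\gamma_{\mathcal F}\le c$.

Otherwise, put $\gamma':=1+\max_{e\in\mathcal F}\gamma_{\mathcal F\setminus\{e\}}$, and define the rounds \eqref{eq:round} using $\mathcal F$. Let $x^p$ be the response to $d\one_{[t_p,t_{p+1})}$. Some edge $e\in\mathcal F$ has $\theta_e<t_p$ throughout $[t_p,t_{p+1}-1)$, and therefore reads zero there. Thus $\norm{x^p}\le\gamma'$ on that interval. By Gr\"onwall's inequality, $\norm{x^p}\le c\gamma'$ up to time $t_{p+1}$.

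Restart the system at $t_{p+1}$, and regard the samples taken before that time as an external input. By the definition of $\Theta_k$, on each edge this input is $c\gamma'$ times a $k$-pulse train. It is supported in the first round after the restart. Lemma~\ref{lem:decay} gives
\[
\norm{x^p(t)}\le ck^s\gamma'\nu^{R(t)-p-1},\qquad t\ge t_{p+1}.
\]
Summing over $p$ yields $1+\gamma_{\mathcal F}\le ck^s\gamma'$. After at most $\ell$ deletions the graph is acyclic, so $\gamma(k)\le ck^{\ell s}$. Now let $s$ approach $s_*$.

\emph{Lower bound in (ii).} There is nothing to prove if $s_*=0$. Let $0\le s<s_*$, and choose $s_1$ with $\rho(s_1)<1$. Since $\rho\ge1$ on $(s,s_*)$, log-convexity gives $\rho(s)>1$. Also $c_1:=\sup_ng_n(s_1)$ is finite. By Lemma~\ref{lem:pulse}, there is an instance of \eqref{eq:wit} with $\lambda=1$ and
\[
a(m'/m)^s>\max\{c_1,2/\kappa\}.
\]
As $a(m'/m)^{s_1}\le c_1$ and $s_1>s$, it follows that
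\begin{equation}\label{eq:trade}
m'<m,\qquad \kappa a\Big(\frac{m'}{2m}\Big)^s>1 .
\end{equation}

Choose an edge with $H_e\not\equiv0$, and let $\eta_e$ consist of $M$ suitable identical pulses placed far apart. The response $y^0$ has type $(M,a_0)$, with $a_0>0$ independent of $M$. Given a signal of type $(M_1,a_1)$ with $M_1\ge m$, apply Lemma~\ref{lem:conv} with $r=\lfloor M_1/m\rfloor\ge M_1/(2m)$. The new type is $(rm',\kappa aa_1)$. By \eqref{eq:trade}, the count $M_1$ decreases and the product $a_1M_1^s$ does not. When the count falls below $m$, the increments have size at least $a_0(M/m)^s$. All replays used have size at most $bM$. Lemma~\ref{lem:real} therefore gives $\gamma(2bM+4)\ge cM^s$, which proves the lower bound.

If $\rho(0)>1$, the same argument gives \eqref{eq:trade} at $s=0$, and hence at some $s>0$. Then $\gamma(k)\ge ck^s$, and the upper bound forces $s_*>0$. For a directed cycle, $\ell=1$.
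\end{proof}

\begin{remark}
The lower bound in (ii) is produced by observer errors alone. Under the hypotheses of (ii), on a cyclic task graph, the widest funnels that guarantee a fixed task accuracy over $\Theta_k$ thus have width $k^{-s_*+o(1)}$.
\end{remark}

\section{Frequency-Domain Test and Case Study}\label{sec:case}
\subsection{A computable sufficient condition}
Let $\hat H_{ij}$ be the Laplace transform of $H_{ij}\not\equiv0$. Define its peak gain, bandwidth, and memory by
\begin{gather*}
h_{ij}:=\sup_\omega\norm{\hat H_{ij}(\mathrm i\omega)},\qquad
\omega_{ij}:=h_{ij}^{-1}\sup_\omega\norm{\omega\hat H_{ij}(\mathrm i\omega)},\\
\tau_{ij}:=h_{ij}^{-1}\int_0^\infty t\norm{H_{ij}(t)}\,dt .
\end{gather*}
Put $\Gamma_{ij}:=h_{ij}\big(7+2\ln^+(\omega_{ij}\tau_{ij})\big)$ for these pairs, and $\Gamma_{ij}:=0$ for all others.

\begin{theorem}\label{thm:freq}
Under Assumption~\ref{as:1}, $\rho(1/2)$ is at most the spectral radius of $\Gamma$. If that radius is less than one, \eqref{eq:mas}--\eqref{eq:est} is UES over $\Theta$.
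\end{theorem}

\begin{proof}
Let $[y]^2$ be the supremum of $\sum_l\norm{y(\tau_l')-y(\tau_l)}^2$ over finite ordered families of increments. Then $[y\circ\theta_e]\le[y]$ and $\Var_{m'}(y)\le\sqrt{m'}\,[y]$. An $m$-pulse train has $[u]\le2\sqrt m$. We show that
\begin{equation}\label{eq:v2}
[H_{ij}*u]\le\Gamma_{ij}[u].
\end{equation}
This implies $g_n(1/2)\le c\norm{\Gamma^n}$, so Lemma~\ref{lem:pulse} and Theorem~\ref{thm:main}(i) complete the proof.

Drop the indices and let $[u]\le1$. Summing over a lattice of spacing $\sigma>0$ and integrating over its offset gives
\begin{equation}\label{eq:shift}
\norm{u-u(\cdot-\sigma)}_{L^2}^2\le\sigma .
\end{equation}
Next, the map $\psi(v):=\norm vv$ satisfies
\[
(\psi(v)-\psi(v'))^\top(v-v')\ge\tfrac12(\norm v+\norm{v'})\norm{v-v'}^2,
\]
so $\norm{v-v'}^2\le2\norm{\psi(v)-\psi(v')}$. For absolutely continuous $y$ we have $\norm{\frac d{dt}\psi(y)}\le2\norm y\norm{\dot y}$, and therefore
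\begin{equation}\label{eq:interp}
[y]^2\le4\norm y_{L^2}\norm{\dot y}_{L^2}.
\end{equation}

Let $\Lambda_a(t):=ae^{-at}\one_{[0,\infty)}(t)$. By \eqref{eq:shift}, the signal $v_a:=u-\Lambda_a*u$ satisfies $\norm{v_a}_{L^2}\le a^{-1/2}$. For $y_a:=H*\Lambda_a*v_a$, Plancherel's theorem gives
\[
\norm{y_a}_{L^2}\le ha^{-1/2},\qquad \norm{\dot y_a}_{L^2}\le h\min\{a,\omega\}a^{-1/2}.
\]
By \eqref{eq:interp}, $[y_a]\le2h\min\{1,\omega/a\}^{1/2}$. Since $a\,\partial_a\Lambda_a=\Lambda_a-\Lambda_a*\Lambda_a$ and $H*u$ is bounded and continuous, we have pointwise
\[
H*u=H*\Lambda_{a_0}*u+\int_{a_0}^\infty y_a\,\frac{da}a .
\]
Take $a_0:=\min\{\omega,1/\tau\}$. The integral contributes at most $2h(\ln^+(\omega\tau)+2)$ to $[H*u]$. For the first term, put $G(t):=\int_t^\infty H$ for $t\ge0$. Then $\norm G_{L^1}\le h\tau$ and
\[
H*\Lambda_{a_0}=\hat H(0)\Lambda_{a_0}-a_0G+a_0\Lambda_{a_0}*G .
\]
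The $L^1$ norm of this kernel is at most $h+2a_0h\tau\le3h$. Adding the two contributions proves \eqref{eq:v2}.
\end{proof}

\subsection{Convergence without an invariant box}
Consider two linear agents with scalar outputs, each using the output of the other. Let $H_{12}=H_{21}=\beta\varphi_n$, where $\beta>0$ and
\[
\hat\varphi_n(z)=\frac1{z+1}\Big(\frac{z-1}{z+1}\Big)^n .
\]
With minimal realizations, Assumptions~\ref{as:1}--\ref{as:2} hold, and the task graph is a cycle.

\begin{proposition}\label{prop:ex}
There are constants $c_2,c_3>0$ such that, for all $n\ge2$,
\[
\rho(1/2)\le c_2\beta\ln n,\qquad \rho(0)=\beta\norm{\varphi_n}_{L^1}\ge c_3\beta\sqrt n .
\]
If $1/(c_3\sqrt n)<\beta<1/(c_2\ln n)$, the loop is UES over $\Theta$ and $\gamma(k)=k^{s_*+o(1)}$ with $0<s_*\le1/2$. For these $\beta$, even the loss-free loop has no forward invariant compact neighborhood of the origin of the form $\Omega_1\times\Omega_2$, and hence no max-separable Lyapunov function.
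\end{proposition}

\begin{proof}
The peak gain and bandwidth of $\varphi_n$ both equal one. By the Cauchy--Schwarz inequality and Plancherel's theorem, its memory is at most $c\norm{(1+t^2)\varphi_n}_{L^2}\le cn^2$. Theorem~\ref{thm:freq} gives the bound on $\rho(1/2)$.

Let $f(t):=\int_1^2\hat\varphi_n(\mathrm i\omega)e^{\mathrm i\omega t}d\omega$. The integrand is $\pm(1+\mathrm i\omega)^{-1}e^{\mathrm i\Phi(\omega)}$, where $\Phi=\omega t-2n\arctan\omega$ and $\Phi''\ge8n/25$. Van der Corput's lemma \cite[Ch.~VIII, \S1.2]{Ste} bounds such an integral by $c(\min|\Phi''|)^{-1/2}$ when the amplitude is fixed and smooth. Thus $|f(t)|\le cn^{-1/2}$ for all $t$. On the other hand,
\[
\int_0^\infty\varphi_n(t)\overline{f(t)}\,dt=\int_1^2\frac{d\omega}{1+\omega^2}.
\]
Hence $\norm{\varphi_n}_{L^1}\ge c_3\sqrt n$.

Suppose that a compact neighborhood $\Omega_1\times\Omega_2$ is invariant for the loss-free loop. By Nagumo's theorem \cite{Bla}, a closed set is invariant for a Lipschitz field exactly when the field lies in its tangent cone at every point. Hence $\Omega_1$ is invariant for each constant input from $C_2\Omega_2$, and thus for step inputs. Switch between the two extreme values of $C_2\Omega_2$ according to the sign of $\varphi_n(T-t)$, in the two opposite ways, and let $T\to\infty$. This gives
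\[
\operatorname{diam}C_1\Omega_1\ge\beta\norm{\varphi_n}_{L^1}\operatorname{diam}C_2\Omega_2 .
\]
Together with the symmetric inequality, it forces $\beta\norm{\varphi_n}_{L^1}\le1$.

By Theorem~\ref{thm:gain}(i), $\rho(0)<1$ therefore implies $\beta\norm{\varphi_n}_{L^1}\le1$. As $\rho(0)$ is proportional to $\beta$, this gives $\rho(0)\ge\beta\norm{\varphi_n}_{L^1}$, and Remark~\ref{rem:scalar} gives equality. The remaining claims follow from Theorems~\ref{thm:main} and~\ref{thm:gain}.
\end{proof}

For $\beta\ge1$, the function $1-\beta^2\hat\varphi_n^2$ has a nonnegative real zero, so the loop is not asymptotically stable even without losses. In this family, Theorem~\ref{thm:freq} thus finds the largest admissible coupling within a factor $O(\ln n)$. The box condition underestimates it by a factor of at least $c\sqrt n/\ln n$.

\section{Conclusions}
For individually stable agents with held estimates and an irreducible linearization, the inequality $\inf_s\rho(s)<1$ is the exact condition for uniform local exponential stability of an equilibrium under intermittent loss of communication paths. For linear loops, the stronger condition $\rho(0)<1$ is exact for an error gain that does not depend on the number of relays. This answers the control part of the question raised in \cite{ZLD26} for this class of systems.

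The results do not cover target sets other than equilibria, or observers that extrapolate with a model during outages. An algorithm that computes $\rho(s)$ in general, and the exact exponent of $\gamma(k)$ on task graphs other than cycles, also remain open.

\appendices
\section{Proof of Lemma~\ref{lem:pulse}}\label{app:pulse}
Since $\norm u_s\le2m^s$, we have $\limsup_ng_n(s)^{1/n}\le\rho(s)$. Conversely, suppose that $g_n(s)\le c\lambda^n$ for all $n$. We show that $\norm{Py}_s\le cn\lambda^n$ for $P\in\mathcal P_n$ and continuous $y$ with $\norm y_s\le1$. One extra factor makes any signal continuous, so this implies $\rho(s)\le\lambda$.

If $s=0$, then $y$ is a locally uniform limit of pulse trains. If $s=1$, it is a locally uniform limit of finite sums $\sum_pv_p\one_{[\tau_p,\infty)}$ with $\sum_p\norm{v_p}\le1$. In both cases causality allows us to pass to the limit, and $\norm{Py}_s\le g_n(s)$.

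Let $0<s<1$. For an integer $l\ge1$, put $\tau_0:=0$, and let $\tau_{p+1}$ be the first time after $\tau_p$ at which $\norm{y(t)-y(\tau_p)}=2l^{-s}$. Define $u_l:=y(\tau_p)$ on $[\tau_p,\tau_{p+1})$. Since $\Var_l(y)\le l^{1-s}$, the signal $u_l$ has fewer than $l$ jumps, and
\[
u_1=0,\qquad\norm{y-u_l}_\infty\le2l^{-s},\qquad\norm{u_l}_1\le l^{1-s}.
\]
Fix $m'$ and an integer $J\ge1$. With $l_p:=2^p\lceil2^{-J}m'\rceil$, write
\[
y=u_{l_0}+\sum_{p=0}^{2J-1}(u_{l_{p+1}}-u_{l_p})+(y-u_{l_{2J}}).
\]
The first term is zero unless $l_0\le2^{1-J}m'$, and we estimate it in total variation. The $p$th difference is $4l_p^{-s}$ times a $3l_p$-pulse train. We estimate the last term in the peak norm, using $l_{2J}\ge2^Jm'$. The result is
\[
\frac{\Var_{m'}(Py)}{(m')^{1-s}}\le2K^n2^{-J(1-s)}+24Jg_n(s)+4K^n2^{-Js}.
\]
Taking $J$ to be a sufficiently large multiple of $n$ proves the bound.

Finally, $g_n$ is a supremum of exponential functions of $s$, so it is log-convex. This property passes to $\limsup_ng_n^{1/n}$.\hfill$\blacksquare$

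\section{Proof of Lemma~\ref{lem:decay}}\label{app:decay}
Write $|y|_n:=\norm{y\one_{[t_n,\infty)}}_s$, with $|y|_n:=\norm y_s$ for $n<0$. For $t\ge t_n$ we have $\theta_e(t)\ge t_{n-1}$, and every round lasts at least one time unit. By \eqref{eq:basic},
\[
|y\circ\theta_e|_n\le3|y|_{n-1},\qquad |y(\cdot-\tau)|_n\le3|y|_{n-\lceil\tau\rceil}.
\]
Choose $\alpha>0$ with $\norm{e^{At}}\le ce^{-2\alpha t}$, and put $\nu_0:=e^{-\alpha}$. For $\nu\in[\nu_0,1)$, composition with $\theta_e$ and convolution with $e^{At}$ are then bounded in $\norm\cdot_{s,\nu}$, uniformly in the pattern. Estimating tails in total variation also gives $\norm{e^{At}x(0)}_{s,\nu}\le c\norm{x(0)}$.

The solution of \eqref{eq:lin} is $x=\sum_{l\ge0}S^lf$, where
\begin{align*}
f&:=e^{At}x(0)+e^{At}*d,\\
Sx&:=\sum_e(e^{At}B_e)*(Cx\circ\theta_e).
\end{align*}
It remains to bound $U:=\sum_lS^l$ in the weighted norm. Fix $\lambda\in(\rho(s),1)$. Since $CS=T_\theta C$ and $Sx$ depends only on $Cx$, we have $\norm{S^l}_s\le c\lambda^l$. Let $K_0$ bound $S$ in $\norm\cdot_{s,\nu_0}$. If $f$ is supported in $[t_p,t_{p+1})$, then
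\[
|S^lf|_n\le\min\{c\lambda^l,K_0^l\nu_0^{n-p}\}\norm f_s .
\]
Choose $\varepsilon\in(0,1)$ with $\lambda^{1-\varepsilon}K_0^\varepsilon<1$. Bounding the minimum by a weighted geometric mean and summing over $l$ gives $|Uf|_n\le c\nu_0^{\varepsilon(n-p)}\norm f_s$.

Now fix $\nu\in(\nu_0^\varepsilon,1)$. Split a general $f$ into its restrictions to the rounds $p<n$ and to $[t_n,\infty)$. Using $\norm U_s\le c$ for the last part, we obtain
\[
|Uf|_n\le c\Big(\nu^n+\sum_{p<n}\nu_0^{\varepsilon(n-p)}\nu^p\Big)\norm f_{s,\nu}\le c\nu^n\norm f_{s,\nu},
\]
as required.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}
\textbf{Step 1: reduction to schedules.} The strict inequality \eqref{eq:wit} involves finitely many times, all smaller than some $T$. By causality, only $[0,T)$ matters. The first factor of $P$ produces $\sum_eH_e*u_e$, where each $u_e$ is an $m$-pulse train. We may cut the pulses at $T$ and take their intervals half-open.

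In each remaining factor, replace $\theta_e(t)$ by $\theta_e(\varepsilon\lfloor t/\varepsilon\rfloor)$ for $t<T$ and by $+\infty$ afterwards. These schedules converge to $\theta_e$ almost everywhere on $[0,T)$ as $\varepsilon\to0$, and they act on continuous signals. By dominated convergence, the successive outputs converge uniformly on $[0,T]$. The triangle inequality now gives an edge $e$ and a replay $P'$ of length $n-1$ with
\[
\Var_{m'}\big(P'(H_e*u_e)\big)>m'a\lambda^n/|\E| .
\]
Let $b_0$ be the size of $P'$.

\textbf{Step 2: repetition.} For large $L$, put $u^r:=\sum_{p=0}^{r-1}u_e(\cdot-pL)$, which is an $rm$-pulse train. For a schedule $\vartheta$, let $\vartheta^L$ be $\vartheta$ with its values clipped to $[0,L]$. Form $P_r$ from $P'$ by replacing each schedule with
\[
pL+t\longmapsto pL+\vartheta^L(t),\qquad 0\le p<r,\quad 0\le t<L,
\]
continued by $+\infty$. This replay has size $(b_0+2)r$.

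Every intermediate signal $z$ in $P'(H_e*u_e)$ vanishes at $0$ and tends to zero at infinity. By induction over the factors, the corresponding signal in $P_r(H_e*u^r)$ differs from $\sum_pz(\cdot-pL)$ by a term that tends to zero uniformly as $L\to\infty$. For large $L$, therefore,
\begin{equation}\label{eq:rep}
\Var_{rm'}\big(P_r(H_e*u^r)\big)>rm'a\lambda^n/|\E| .
\end{equation}

\textbf{Step 3: turning increments into pulses.} Put $M:=rm$. Let $v_l=y(\tau_l')-y(\tau_l)$, $l\le M$, be ordered increments of any signal $y$. Let $I_1,\dots,I_M$ be ordered, disjoint, bounded, half-open intervals in $[0,\infty)$. Fix an edge $e'$ and signs $\zeta_l$.

Define two schedules that read zero on all other edges. On $I_l$, the first reads $\tau_l'$ and the second reads $\tau_l$ if $\zeta_l=1$, and the roles are exchanged if $\zeta_l=-1$. Between $I_l$ and $I_{l+1}$ both read $\tau_l'$. Both equal $-\infty$ before $I_1$ and $+\infty$ after $I_M$. They are nondecreasing and have size $2M$. The difference of their outputs is
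\begin{equation}\label{eq:transfer}
H_{e'}*\sum_l\zeta_lv_l\one_{I_l}.
\end{equation}
By convexity, for arbitrary $\zeta_l\in[-1,1]$ the signal \eqref{eq:transfer} is a linear combination of signals $T_\vartheta y$ whose coefficients have absolute sum at most $2$.

If the intervals have length $\sigma$ and are moved far apart, the increment of \eqref{eq:transfer} over $I_l$ tends to $\zeta_lW_{e',\sigma}v_l$, where $W_{e',\sigma}:=\int_0^\sigma H_{e'}$. We can apply the same operation to these new increments. Thus, if $W$ is a product of $p\ge0$ matrices $W_{e',\sigma}$, then $H_e*\sum_l\zeta_lWv_l\one_{I_l}$ is a uniform limit of linear combinations of signals $Q'y$. Here each $Q'$ is a replay of length $p+1$ and size $2M$, and the coefficients have absolute sum at most $2^{p+1}$.

\textbf{Step 4: irreducibility.} Choose finitely many products $W_1,\dots,W_D$ that span all such products, including the identity. For $v\ne0$, the span of $W_1v,\dots,W_Dv$ contains $v$ and is invariant under every $W_{e',\sigma}$. Differentiating in $\sigma$ shows that it is invariant under every $H_{e'}(\sigma)$. By Assumption~\ref{as:2}, it is the whole space. Compactness of the unit sphere then gives a constant $c_4$ such that, whenever $\norm v\ge1\ge\norm{v'}$,
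\[
v'=\sum_{p=1}^D\zeta_pW_pv\qquad\text{with }|\zeta_p|\le c_4 .
\]

Let $y$ have type $(M,1)$. Apply this representation to each increment $v_l$ of $y$ and the $l$th pulse value of $u^r$. By Step~3, $H_e*u^r$ is a uniform limit of linear combinations of signals $Q'y$. The replays $Q'$ have size $2M$ and length between $1$ and $n_0$, and the coefficients have absolute sum at most $c_5$. The constants $n_0$ and $c_5$ depend only on the matrices $H_e$, and not on $M$ or $y$.

The seminorm $z\mapsto\Var_{rm'}(P_rz)$ is continuous in the peak norm. By \eqref{eq:rep}, one of these $Q'$ satisfies
\[
\Var_{rm'}(P_rQ'y)>\frac{rm'a\lambda^n}{c_5|\E|}.
\]
The replay $Q:=P_rQ'$ has length $q\in[n,n+n_0]$ and size $br$, where $b:=\max\{b_0+2,2m\}$. By \eqref{eq:split}, the lemma holds with $\kappa:=\min\{1,\lambda^{-n_0}\}/(2c_5|\E|)$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
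Write $Q=T_{\vartheta_q}\cdots T_{\vartheta_1}$, and let $L-1$ exceed all switching times and finite values of the schedules, as well as the support of $d$. Put $\theta_e:=-\infty$ on $[0,L)$ and
\[
\theta_e(pL+t):=(p-1)L+\vartheta^L_{p,e}(t),\quad 1\le p\le q,\ 0\le t<L .
\]
Here $\vartheta^L$ is clipped to $[0,L]$ as before, except that the value $-\infty$ is retained when $p=1$. Keep $\theta_e$ constant afterwards.

These maps are nondecreasing and satisfy $\theta_e(t)\le t$. At any time, the old stamps still to be used belong to the schedule of the current block or of the next one. Hence $\theta\in\Theta_{2b+4}$. In block $p\ge1$ all stamps reach $pL$ by time $(p+1)L-1$. Induction in \eqref{eq:round} gives $t_p\le(p+1)L$, so $R(qL)\ge q-1$.

Let $x^0$ be the state that produces $y^0$. For $p\ge1$, let $x^p$ be the solution from $0$ of
\[
\dot x^p=Ax^p+\sum_eB_e\,(Cx^{p-1})\circ\vartheta_{p,e}.
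\]
Then $Cx^q=Qy^0$, and every $x^p(t)$ tends to zero as $t\to\infty$. We claim that $\sup_{0\le t\le L}\norm{x(pL+t)-x^p(t)}\to0$ as $L\to\infty$. For $p=0$ the difference is zero. If the claim holds for $p-1$, then $x(pL)\to0$, and the finitely many values read in block $p$ converge to those in the equation for $x^p$. This includes the clipped values, which tend to zero. Since $A$ is Hurwitz, the claim follows for $p$. The case $p=q$ proves the lemma.\hfill$\blacksquare$

\end{document}
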